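\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{\underline{\bf Theorem}}
\newtheorem{assumption}{\underline{\bf Assumption}}
\newtheorem{lemma}{\underline{\bf Lemma}}

\newcommand{\trans}{^{\rm T}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\MQ}{\mathrm{MQBIC}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hth}{\widehat{\theta}}

\begin{document}

\begin{center}
{\LARGE\bf An elementary proof of selection consistency\\[2mm] in data integration with multiple quantiles}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Abstract}
\end{center}

This article concerns the main theorem of Dai, M\"uller and Carroll on high dimensional quantile regression with several experiments: with probability tending to one, the oracle estimator is a local minimizer of the group penalized objective function. We give a short, self-contained proof whose only concentration tool is Hoeffding's inequality for scalar sums. The oracle estimator is located by comparing two volumes, and the irrelevant predictors are handled by counting the errors that lie near zero. The proof involves no Bahadur representation, covering argument, symmetrization or general position condition. Its one lemma also yields the consistency of the information criterion proposed by the same authors.

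\medskip\noindent
\underline{\bf Some Key Words}: Convexity; Data integration; Information criterion; Oracle property; Penalized quantile regression.

\medskip\noindent
\underline{\bf Short title}: Selection consistency with multiple quantiles

\section{Introduction}\label{sec1}

Consider $K$ possibly dependent experiments, the $k$th of which produces a response $Y_k$ and a vector $X_k$ of $p_n$ predictors. At $M$ levels $\tau_1,\dots,\tau_M\in(0,1)$ the conditional quantiles are linear, i.e.,
\begin{equation}\label{model}
\pr(Y_k\le X_k\trans\theta^*_{km}\mid X_k)=\tau_m\quad(k=1,\dots,K;\ m=1,\dots,M).
\end{equation}
Only $q_n$ predictors enter any of these equations. To find them, \citet{dai} add up the $KM$ quantile losses and apply the smoothly clipped absolute deviation (SCAD) penalty of \citet{fanli} to the $L_1$-norm of each predictor's coefficients. Their main result, Theorem 1, says that the oracle estimator, which is fitted with the relevant predictors alone, is a local minimizer of this objective function with probability tending to one.

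The prototype of that result, for one experiment and one quantile, is due to \citet{wang}. \citet{sherwood} extended it to partially linear models by combining empirical process bounds with an optimality condition for differences of convex functions. The proof of \citet{dai} takes its two hard steps from these articles: a Bahadur representation of the oracle estimator \citep[Lemma 6]{sherwood} and a bound on the subgradient at that estimator \citep[Lemma 2.3]{wang}. In closely related work, \citet{fxz} bound the subgradient by controlling it over a ball around the true parameter and using the fact that the oracle fit interpolates exactly $q_n$ observations. \citet{ffb} treat weighted $L_1$ penalties, and \citet{tan} smooth the loss. Recently \citet{jacobson} obtained oracle recovery over a continuum of quantiles, with a lower bound on the tuning parameter that is not implied by the conditions considered here.

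We replace each of the two hard steps by an elementary observation. The first step is to show that the oracle estimator is near the true parameter. At any fixed point the loss is close to its mean with high probability, so the set where it is not close has small volume. Convexity lets us bypass this set: the loss at an arbitrary point is bounded below in terms of its values at two points outside the set. The second step is to bound the subgradient. If the parameter moves by at most $h$ in $L_1$-norm, a residual can change sign only when the corresponding error is within a constant times $h$ of zero. The number of such errors depends neither on the direction of the move nor on the predictor under consideration. A single count therefore does the work of a uniform empirical process bound.

Several ingredients have a long history. The rate $(q_n/n)^{1/2}$ given by our first step is known \citep{heshao}, and bounds of this type are commonly derived from entropy estimates or from symmetrization and contraction; see, for example, \citet{belloni}. Passing from pointwise to uniform statements by convexity is the method of \citet{pollard} and \citet{hjort} in fixed dimension. Our way of avoiding a small set is a quantitative version of the classical argument that a measurable midpoint convex function is locally bounded \citep{sierpinski,ostrowski}, and volumes of shrunken convex sets replace a net in \citet{blum}. The final comparison of a parameter with its restriction to the true model follows \citet[Lemma 1]{fanli}. Our contribution is a proof in which the volume argument and the count are all that is needed.

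Section \ref{sec2} states the main theorem. Section \ref{sec3} treats the information criterion of \citet{dai}, whose consistency is a by-product and is not needed for the main theorem. Section \ref{sec4} discusses the scope of the method. The proofs are given in the Appendix.

\section{Penalized estimator}\label{sec2}

We write $\|\cdot\|_1$ and $\|\cdot\|$ for the $L_1$- and $L_2$-norms and $I(\cdot)$ for an indicator. The numbers $K$ and $M$ are fixed. Experiment $k$ supplies independent copies $(Y_{ki},X_{ki})$, $i=1,\dots,n$, of $(Y_k,X_k)$, with errors $\varepsilon_{kmi}=Y_{ki}-X_{ki}\trans\theta^*_{km}$. For $\D\subset\{1,\dots,p_n\}$ let $X_{ki\D}=(X_{kij})_{j\in\D}$. The vector $\theta$ stacks all the $\theta_{km}$, and $\theta^{(j)}=(\theta_{kmj})_{k,m}$ collects the coefficients of predictor $j$. The relevant predictors form the set $\A=\{j:\theta^{*(j)}\ne0\}$, of size $q_n\ge1$.

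Put $\psi_m(x)=\tau_m-I(x<0)$ and $\rho_m(x)=x\psi_m(x)$. The loss and the objective function are
\[
\ell_n(\theta)=n^{-1}\sum_{k=1}^K\sum_{m=1}^M\sum_{i=1}^n\rho_m(Y_{ki}-X_{ki}\trans\theta_{km}),\qquad
\Gamma_{\lambda_n}(\theta)=\ell_n(\theta)+\sum_{j=1}^{p_n}\Omega_{\lambda_n}(\|\theta^{(j)}\|_1).
\]
Here $\Omega_\lambda$ is the SCAD penalty with a fixed constant $a>2$. All we use about it is that
\begin{equation}\label{scad}
\Omega_\lambda(x)=\lambda x\quad(0\le x\le\lambda),\qquad
\Omega_\lambda(x)=(a+1)\lambda^2/2\quad(x\ge a\lambda).
\end{equation}
An oracle estimator $\hth$ is any minimizer of $\ell_n(\theta)$ subject to $\theta^{(j)}=0$ for all $j\notin\A$. The constants in the following assumptions do not depend on $n$ and, apart from $c_1\ge0$, are positive.

\begin{assumption}\label{A1}
The predictors satisfy $|X_{kij}|\le b$ for all $k$, $i$ and $j$.
\end{assumption}

\begin{assumption}\label{A2}
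For each $k$, the eigenvalues of $n^{-1}\sum_{i=1}^nX_{ki\A}X_{ki\A}\trans$ lie in $[C_1,C_2]$.
\end{assumption}

\begin{assumption}\label{A3}
For all $k$, $m$ and $x$, the conditional density of $\varepsilon_{kmi}$ given $X_{ki}=x$ takes values in $[f_0,f_1]$ on the interval $[-s_0,s_0]$.
\end{assumption}

\begin{assumption}\label{A4}
We have $q_n=O(n^{c_1})$, where $c_1<1/2$.
\end{assumption}

\begin{assumption}\label{A5}
We have $\min_{j\in\A}\|\theta^{*(j)}\|_1\ge C_0n^{-(1-c_2)/2}$, where $2c_1<c_2\le1$.
\end{assumption}

These are Assumptions 1--5 of \citet{dai} with three requirements removed: a continuous covariate, data in general position, and a bounded derivative of the error density. An oracle estimator exists by Assumption \ref{A2}, but it need not be unique.

\begin{theorem}\label{thm1}
Let Assumptions \ref{A1}--\ref{A5} hold, and suppose that $\lambda_n=o\{n^{-(1-c_2)/2}\}$, $n^{-1/2}q_n=o(\lambda_n)$ and $n^{-1}\log p_n=o(\lambda_n^2)$. Then, with probability tending to one, every oracle estimator $\hth$ is a local minimizer of $\Gamma_{\lambda_n}$.
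\end{theorem}

This contains Theorem 1 of \citet{dai}. The proof shows directly that $\hth$ minimizes $\Gamma_{\lambda_n}$ over an $L_1$-ball around $\theta^*$ with radius proportional to $\lambda_n$, so no step from stationarity to minimality is required. It covers the whole range $c_1<1/2$. By comparison, \citet[Condition 5]{sherwood}, who supply the Bahadur representation in the original proof, work under $c_1<1/3$.

\section{Multiple quantile Bayesian information criterion}\label{sec3}

For a model $\D\subset\{1,\dots,p_n\}$, let $W_\D$ be the minimum of $\ell_n(\theta)$ subject to $\theta^{(j)}=0$ for all $j\notin\D$. Extending the criterion of \citet{lee}, \citet{dai} compare the models of size at most $d_n$ by means of
\[
\MQ(\D)=\log(nW_\D)+(2n)^{-1}|\D|T_n\log n.
\]
Their conditions, again with positive constants, are as follows.

\begin{assumption}\label{A6}
For each $k$ and each $\D$ with $|\D|\le2d_n$, the eigenvalues of the matrix $n^{-1}\sum_{i=1}^nX_{ki\D}X_{ki\D}\trans$ lie in $[C_3,C_4]$.
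\end{assumption}

\begin{assumption}\label{A7}
The true model is fixed, with $q_n=q$. Moreover $p_n=O(n^{c_3})$ and $q\le d_n=O(n^{c_4})$, where $c_4<1/2$.
\end{assumption}

\begin{assumption}\label{A8}
We have $T_n\to\infty$ and $n^{-1}T_n\log n\to0$.
\end{assumption}

\begin{assumption}\label{A9}
With probability tending to one, $C_5\le\ell_n(\theta^*)\le C_6$.
\end{assumption}

As in their proof, a fixed true model means that the nonzero coefficients do not change with $n$. The next statement is their Theorem 3.

\begin{theorem}\label{thm2}
Let Assumptions \ref{A1}, \ref{A3} and \ref{A6}--\ref{A9} hold. Then, with probability tending to one, $\MQ(\D)>\MQ(\A)$ for all $\D\ne\A$ with $|\D|\le d_n$.
\end{theorem}

The original proof uses three lemmas from the supplement to \citet{lee}. We need only the lemma behind Theorem \ref{thm1}, because its exceptional probability is small enough to be summed over all models.

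\section{Conclusion and discussion}\label{sec4}

Both selection consistency theorems of \citet{dai} follow from convexity and Hoeffding's inequality. Experiments and quantile levels are combined by a union bound, which explains why their dependence is immaterial. Assumptions \ref{A4} and \ref{A5} matter in Theorem \ref{thm1} only through the consequences $\lambda_n\to0$ and $\min_{j\in\A}\|\theta^{*(j)}\|_1\ge(a+1)\lambda_n$ for large $n$.

Our count ignores cancellation between the residuals that change sign. This costs nothing here, since the bound it gives at the oracle estimator is of order $n^{-1/2}q_n$, exactly the quantity that the theorem assumes to be $o(\lambda_n)$. Smaller tuning parameters would call for a finer argument. The limiting distribution of the unpenalized oracle estimator \citep[Theorem 2]{dai} is a separate question, which we neither use nor treat.

\appendix
\numberwithin{equation}{section}
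\section{Appendix}

We use the following inequality \citep[Theorem 2]{hoeffding}. If $V$ is the average of $n$ independent random variables, the $i$th of which lies in an interval of length $l_i$, then for $t>0$
\begin{equation}\label{hoef}
\pr\{|V-E(V)|>t\}\le2\exp\bigl(-2n^2t^2/\textstyle\sum_{i=1}^nl_i^2\bigr).
\end{equation}
Every probability bound for a pair $(k,m)$ is derived conditionally on $X_{k1},\dots,X_{kn}$. The bounds do not depend on the values of these vectors, so they also hold unconditionally.

\begin{lemma}\label{lem}
Let Assumptions \ref{A1} and \ref{A3} hold. Fix $k$, $m$ and a set $\F$ of $d\ge1$ predictors, and write $x_i=X_{ki\F}$ and $\varepsilon_i=\varepsilon_{kmi}$. Suppose that the eigenvalues of $n^{-1}\sum_{i=1}^nx_ix_i\trans$ lie in $[C_1,C_2]$, and set
\[
G(\delta)=n^{-1}\sum_{i=1}^n\{\rho_m(\varepsilon_i-x_i\trans\delta)-\rho_m(\varepsilon_i)\}\quad(\delta\in\mathbb{R}^d).
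\]
There are constants $\kappa,c,C>0$, depending only on $f_0,f_1,C_1,C_2$, such that for any $0<r\le s_0/(bd^{1/2})$, with probability at least $1-\exp(Cd-cnr^2)$,
\[
\mbox{\rm(a)}\ \ G(\delta)\ge\kappa r^2\ \mbox{ whenever }\|\delta\|\ge r,\qquad
\mbox{\rm(b)}\ \ G(\delta)\ge-\kappa r^2\ \mbox{ for all }\delta.
\]
\end{lemma}

\noindent\underline{Proof of Lemma \ref{lem}}:
Let $B=\{\delta:\|\delta\|\le r\}$ and $g(\delta)=E\{G(\delta)\}$. The $i$th summand of $G(\delta)$ equals
\[
\int_0^{x_i\trans\delta}\{I(\varepsilon_i\le s)-\tau_m\}\,ds,
\]
which is a form of the identity of \citet{knight}. It therefore lies in an interval of length $|x_i\trans\delta|$. For $\delta\in B$ we have $|x_i\trans\delta|\le bd^{1/2}r\le s_0$, so by (\ref{model}) and Assumption \ref{A3} its mean is between $f_0(x_i\trans\delta)^2/2$ and $f_1(x_i\trans\delta)^2/2$. With $\alpha=f_0C_1/2$ and $\beta=f_1C_2/2$ this gives
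\[
\alpha\|\delta\|^2\le g(\delta)\le\beta\|\delta\|^2\quad(\delta\in B).
\]
Put $t=\alpha r^2/64$ and $\eta=(\alpha/\beta)^{1/2}/8\le1/8$, so that $g\le t$ on the smaller ball $\eta B$.

Consider the random set $Z=\{\delta\in B:|G(\delta)-g(\delta)|>t\}$. By (\ref{hoef}), a given point of $B$ belongs to $Z$ with probability at most $2\exp\{-2nt^2/(C_2r^2)\}=2\exp(-cnr^2)$, where $c=2(\alpha/64)^2/C_2$. Integrating over $B$ gives $E\{\vol(Z)\}\le2\exp(-cnr^2)\vol(B)$. Hence, by Markov's inequality,
\begin{equation}\label{volume}
\vol(Z)<(\eta/3)^d\,\vol(B)
\end{equation}
except with probability at most $2(3/\eta)^d\exp(-cnr^2)\le\exp(Cd-cnr^2)$, where $C=\log(6/\eta)$.

Assume (\ref{volume}) and take any $\delta\in B$. The points $u$ for which $u\in Z$ or $(\delta+u)/2\in Z$ form the set $Z\cup(2Z-\delta)$, whose volume is at most $(1+2^d)\vol(Z)<\vol(\eta B)$. So there is a $u\in\eta B$ such that $u$ and $v=(\delta+u)/2$ both lie in $B\setminus Z$. Since $G$ is convex,
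\[
G(\delta)\ge2G(v)-G(u)\ge2g(v)-g(u)-3t\ge2\alpha\|v\|^2-4t.
\]
Let $\kappa=\alpha/16$, so that $4t=\kappa r^2$. Then $G\ge-\kappa r^2$ on $B$. If $\|\delta\|=r$, then $\|v\|\ge r/4$ and so $G(\delta)\ge\kappa r^2$. If $\|\delta\|>r$, convexity and $G(0)=0$ give $G(\delta)\ge(\|\delta\|/r)\,G(r\delta/\|\delta\|)\ge\kappa r^2$. This proves (a) and (b).

\bigskip
\noindent\underline{Proof of Theorem \ref{thm1}}:
Write $\lambda,p,q$ for $\lambda_n,p_n,q_n$, and define the open ball
\[
\N=\{\theta:\|\theta-\theta^*\|_1<\gamma\lambda\},\qquad\gamma=\min\{1,(16b^2f_1)^{-1}\}.
\]
By Assumption \ref{A5} and $\lambda=o\{n^{-(1-c_2)/2}\}$, we may take $n$ so large that $b\gamma\lambda\le s_0$ and $\min_{j\in\A}\|\theta^{*(j)}\|_1\ge(a+1)\lambda$.

\medskip
{\it Step 1: every oracle estimator lies in $\N$.}
Apply Lemma \ref{lem} to each pair $(k,m)$, with $\F=\A$ and $r=\gamma\lambda/(KMq^{1/2})$. The total exceptional probability is at most $KM\exp(Cq-cnr^2)$, which tends to zero because $n\lambda^2/q^2\to\infty$. The oracle problem separates over the pairs $(k,m)$, so the $\A$-components of $\hth_{km}-\theta^*_{km}$ minimize the corresponding function $G$. As $G(0)=0$, part (a) forces $\|\hth_{km}-\theta^*_{km}\|<r$. Thus $\|\hth-\theta^*\|_1<KMq^{1/2}r=\gamma\lambda$.

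\medskip
{\it Step 2: the subgradient is small throughout $\N$.}
For each pair $(k,m)$ consider the $p+1$ averages
\[
V_{km0}=n^{-1}\sum_{i=1}^nb\,I(|\varepsilon_{kmi}|\le b\gamma\lambda),\qquad
V_{kmj}=n^{-1}\sum_{i=1}^nX_{kij}\psi_m(\varepsilon_{kmi})\quad(j=1,\dots,p).
\]
The first has mean at most $2b^2f_1\gamma\lambda\le\lambda/8$, and the others have mean zero. Each summand lies in an interval of length $b$. By (\ref{hoef}), all these averages are at most $\lambda/4$ in absolute value, except with probability at most $2KM(p+1)\exp\{-n\lambda^2/(32b^2)\}$. This tends to zero because $n\lambda^2\to\infty$ and $\log p=o(n\lambda^2)$.

For $\theta\in\N$ the residual $Y_{ki}-X_{ki}\trans\theta_{km}$ is within $b\gamma\lambda$ of $\varepsilon_{kmi}$. The values of $\psi_m$ at these two points agree if $|\varepsilon_{kmi}|>b\gamma\lambda$, and otherwise differ by at most one. Therefore, for all $\theta\in\N$ and all $k,m,j$,
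\begin{equation}\label{score}
\Bigl|n^{-1}\sum_{i=1}^nX_{kij}\psi_m(Y_{ki}-X_{ki}\trans\theta_{km})\Bigr|\le|V_{kmj}|+V_{km0}\le\lambda/2.
\end{equation}

\medskip
{\it Step 3: comparison.}
Work on the events of Steps 1 and 2. Given $\theta\in\N$, obtain $\theta^\circ$ by setting the groups $\theta^{(j)}$ with $j\notin\A$ to zero. Then $\theta^\circ\in\N$, and $\ell_n(\theta^\circ)\ge\ell_n(\hth)$ by the definition of $\hth$. The convexity inequality $\rho_m(y)\ge\rho_m(x)+\psi_m(x)(y-x)$, together with (\ref{score}) at $\theta^\circ$, gives
\[
\ell_n(\theta)\ge\ell_n(\theta^\circ)-(\lambda/2)\|\theta-\theta^\circ\|_1\ge\ell_n(\hth)-(\lambda/2)\|\theta-\theta^\circ\|_1.
\]
On $\N$ we have $\|\theta^{(j)}\|_1\ge a\lambda$ for $j\in\A$ and $\|\theta^{(j)}\|_1\le\lambda$ for $j\notin\A$. By (\ref{scad}), the penalty at $\theta$ therefore exceeds the penalty at $\hth\in\N$ by exactly $\lambda\|\theta-\theta^\circ\|_1$. Hence
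\[
\Gamma_\lambda(\theta)-\Gamma_\lambda(\hth)\ge(\lambda/2)\|\theta-\theta^\circ\|_1\ge0\quad(\theta\in\N).
\]
Since $\N$ is an open set containing $\hth$, the theorem is proved.

\bigskip
\noindent\underline{Proof of Theorem \ref{thm2}}:
Write $e_n=n^{-1}\log n$ and $W^*=\ell_n(\theta^*)$, and note that $W_\A\le W^*$. We use Lemma \ref{lem} with $C_3,C_4$ in place of $C_1,C_2$, and work on the event of Assumption \ref{A9}.

Apply the lemma to all pairs $(k,m)$ and all sets $\F\supset\A$ of size $d\le2d_n$, with $r^2=Lde_n$ and $L=(c_3+1)/c$. These radii are admissible for large $n$ because $d_n^2e_n\to0$. There are at most $p_n^d$ sets of size $d$, so the total exceptional probability is at most
\[
KM\sum_{d\ge1}\bigl(p_ne^Cn^{-c_3-1}\bigr)^d=O(n^{-1}).
\]
Taking $\F=\D\cup\A$ and summing (b) over $(k,m)$, we obtain, with $C_7=KM\kappa L$,
\begin{equation}\label{lower}
W_\D\ge W^*-C_7(|\D|+q)e_n\quad(|\D|\le d_n).
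\end{equation}
The subtracted term tends to zero uniformly in $\D$. In particular every $W_\D$ is positive for large $n$.

First let $q<|\D|\le d_n$. From (\ref{lower}) and $\log(1-x)\ge-2x$ for $0\le x\le1/2$,
\[
\MQ(\D)-\MQ(\A)\ge e_n\{(|\D|-q)T_n/2-2C_7(|\D|+q)/C_5\}.
\]
For large $n$ this is positive for all such $\D$, since $|\D|+q\le(2q+1)(|\D|-q)$ and $T_n\to\infty$.

Now let $|\D|\le q$ and $\D\ne\A$. Put $\nu=\min_{j\in\A}\max_{k,m}|\theta^*_{kmj}|>0$. Apply the lemma again, to all pairs $(k,m)$ and all $\F\supset\A$ with $|\F|\le2q$, with the constant radius $r_0=\min[\nu,s_0/\{b(2q)^{1/2}\}]$. The total exceptional probability is at most $KM(p_n+1)^q\exp(2Cq-cnr_0^2)\to0$. The model $\D$ omits some $j\in\A$, so there is a pair $(k,m)$ for which every vector supported on $\D$ is at distance at least $\nu\ge r_0$ from $\theta^*_{km}$. With $\F=\D\cup\A$, use (a) at radius $r_0$ for this pair, and (b) at the earlier radius for the other pairs. For large $n$ this gives
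\[
W_\D\ge W^*+\kappa r_0^2-2qC_7e_n\ge W^*+\kappa r_0^2/2.
\]
Consequently, for all such $\D$,
\[
\MQ(\D)-\MQ(\A)\ge\log\{1+\kappa r_0^2/(2C_6)\}-qT_ne_n/2,
\]
which is positive for large $n$ by Assumption \ref{A8}. The two cases cover all competing models.

\end{document}
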